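\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\mathbf{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Short Proof of the Sparse Sign-Consistent\\ Johnson-Lindenstrauss Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Johnson-Lindenstrauss Lemma for sparse,
sign-consistent matrices, a result of Allen-Zhu, Gelashvili, Micali and Shavit.
Skorski (2020) stated it with explicit constants, deriving it from a
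Hanson-Wright inequality for random coefficients. That inequality is false as
stated, and we give counterexamples. We prove its conclusion under a corrected
assumption, which the sparse sign-consistent matrices satisfy.

The proof removes the largest coordinate of the input vector and applies
H\"older's inequality. It uses neither decoupling nor estimates of high moments.
It gives the Johnson-Lindenstrauss statement at full strength, including
Skorski's constants and Jagadeesan's dimension-sparsity tradeoff.
\end{abstract}

\section{Introduction}

\subsection{Johnson-Lindenstrauss Transform}

Johnson and Lindenstrauss~\cite{JL} showed that any $n$ points of
$\mathbb{R}^m$ can be mapped linearly into dimension $d=O(\epsilon^{-2}\log n)$
so that each distance changes by a factor of at most $1\pm\epsilon$. By a union
bound over pairs of points, it is enough to find a random $d\times m$ matrix $A$
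such that for every fixed $x\in\mathbb{R}^m$
\begin{equation}\label{eq:djl}
\Pr\big[(1-\epsilon)\|x\|_2\le\|Ax\|_2\le(1+\epsilon)\|x\|_2\big]\ge1-\delta,
\end{equation}
with $\delta=n^{-2}$. This distributional property is achievable with
$d=O(\epsilon^{-2}\log(1/\delta))$, even by sparse matrices~\cite{KN,CJN}.
We assume $\epsilon,\delta\in(0,1)$, as for larger values $A=0$ works.

\subsection{JL Transform with Neuroscience Constraints}

If $A$ models the synapses between two populations of neurons, a column lists
the outgoing connections of one neuron. A neuron has few such connections, and
they are typically all excitatory or all inhibitory.

\begin{definition}[Sparse Sign-Consistent Matrix~\cite{AGMS}]
A $d\times m$ matrix is \emph{$p$-sparse} if no column has more than $pd$
non-zero entries. It is \emph{sign-consistent} if no column has both a positive
and a negative entry.
\end{definition}

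\begin{theorem}[Sparse Sign-Consistent JL~\cite{AGMS,Jag}]\label{thm:djl}
For every $m$, $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$ there is a random
$p$-sparse sign-consistent $d\times m$ matrix satisfying~\eqref{eq:djl}, with
$d=O(\epsilon^{-2}\log^2(1/\delta))$ and $p=O(\epsilon/\log(1/\delta))$.
\end{theorem}

For the standard construction and a unit vector $x$, the error $\|Ax\|_2^2-1$
is a quadratic form
\begin{equation}\label{eq:form}
E(x)=\sum_{j\ne k}Q_{j,k}\,\sigma_j\sigma_k\,x_jx_k
\end{equation}
in independent random signs $\sigma_j$, whose coefficients $Q_{j,k}$ are random
and depend on each other. Applying the classical Hanson-Wright
inequality~\cite{HW} conditionally on $Q$ loses too much~\cite{Jag}. We know of
three earlier analyses.

Allen-Zhu, Gelashvili, Micali and Shavit~\cite{AGMS} expand a high moment of
$E(x)$ and count multigraphs. Jagadeesan~\cite{Jag} gives the simplest valid
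proof known to us, together with a tradeoff between dimension and sparsity. She
decouples the form, splits the coordinates into large and small ones, and bounds
the moments of the pieces using Khintchine's inequality and Lata\l{}a's
estimates for independent sums~\cite{Lat}.

Skorski~\cite{Sko} asked for a proof by standard estimates of the moment
generating function (MGF), and proposed one. His main
theorem~\cite[Theorem~5]{Sko} asserts, for every $Q$ independent of the signs,
\begin{equation}\label{eq:claimed}
\Pr[E(x)>\epsilon]\le
\exp\Big(-\min\Big(\frac{\epsilon^2}{128v_0^2},\frac{\epsilon}{16v_0}\Big)\Big),
\qquad
v_0\triangleq\sup_{\|y\|_2\le1}\max_j\Ex\Big(\sum_kQ_{j,k}^2y_k^2\Big)^{1/2},
\end{equation}
where $v_0$ may be replaced by $q$ if $\Ex Q_{j,k}^2\le q^2$ for all $j,k$.

\subsection{Contribution}

\subsubsection{Results}

Inequality~\eqref{eq:claimed} cannot be proved as stated: it is false, whatever
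constants replace $128$ and $16$.

\begin{proposition}[Counterexamples]\label{prop:counter}
Each of the following holds for some symmetric random matrix $Q$, independent of
the signs, and some unit vector $x$.
\begin{enumerate}
\item[(i)] Given $m\ge2$: $v_0=(m-1)^{-1/2}$, but $\Pr[E(x)>1/2]=1/2$.
\item[(ii)] Given $q\in(0,1)$: $\Ex Q_{j,k}^2\le q^2$ for all $j,k$, but
$\Pr[E(x)>1/2]=q^2/2$.
\end{enumerate}
\end{proposition}

The argument in~\cite{Sko} uses $v_0$ only to claim that the randomly signed
rows of $Q$ are sub-gaussian, and this claim is where it fails. Our main theorem
takes a weaker form of the claim as its assumption, requiring the MGF bound only
on a cube.

\begin{theorem}[Corrected Version of Hanson-Wright Lemma]\label{thm:main}
Let $Q$ be a symmetric random $m\times m$ matrix, and let
$\sigma_1,\dots,\sigma_m$ be Rademacher variables, independent of each other and
of $Q$. Let $v>0$ be such that for every $j$
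\begin{equation}\label{eq:row}
\Ex\exp\Big(\sum_{k\ne j}Q_{j,k}\sigma_ky_k\Big)\le\exp(v^2\|y\|_2^2/2)
\qquad\text{for all }y\in\mathbb{R}^m\text{ with }\|y\|_\infty\le1/v.
\end{equation}
Then for every unit vector $x$ the form~\eqref{eq:form} satisfies
\begin{align}
\Ex\exp(tE(x))&\le(1-4t^2v^2)^{-1/2},&&|t|\le1/(4v),\label{eq:mgf}\\
\Pr[E(x)>\epsilon]&\le
\exp\Big(-\min\Big(\frac{\epsilon^2}{16v^2},\frac{\epsilon}{8v}\Big)\Big),
&&\epsilon>0,\label{eq:tail}
\end{align}
and $\Pr[E(x)<-\epsilon]$ obeys the same bound.
\end{theorem}

No independence among the entries of $Q$ is assumed. If~\eqref{eq:row} holds for
all $y$, symmetry can be dropped too (Remark~\ref{rem:nonsym}). So we
recover~\eqref{eq:claimed}, with better constants, whenever the sub-gaussian
claim of~\cite{Sko} is true. The JL statement needs no correction at all.

\begin{corollary}[Sparse Sign-Consistent JL Lemma]\label{cor:jl}
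Let $\epsilon,\delta\in(0,1)$ and $B\ge1$, and let $s,d$ be integers with
\[
s\ge\frac{8\log(2/\delta)}{\epsilon\log(1+2B/3)},\qquad d\ge Bs^2 .
\]
Then for every $m$ there is a random sign-consistent $d\times m$ matrix, with
$s$ non-zero entries per column, that satisfies~\eqref{eq:djl}. In particular:
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:djl} holds, with
$s=\lceil16\epsilon^{-1}\log(2/\delta)\rceil$, $d=s^2$ and $p=1/s$;
\item[(ii)] it also holds with the parameters of~\cite[Corollary~6]{Sko}, namely
$p=\frac{\epsilon}{16\sqrt2\log(2/\delta)}$ and
$d=\lceil512\epsilon^{-2}\log^2(2/\delta)\rceil$;
\item[(iii)] for $e\le B\le1/\delta$ one can take
$s=O(\epsilon^{-1}\log_B(1/\delta))$ and
$d=O(B\epsilon^{-2}\log_B^2(1/\delta))$, which is the tradeoff of~\cite{Jag}.
\end{enumerate}
\end{corollary}

\subsubsection{Proof Outline}

We prove~\eqref{eq:mgf} by induction. Removing one coordinate $x_1$ leaves
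$1-x_1^2$ times the same form at another unit vector. H\"older's inequality with
weights $1-x_1^2$ and $x_1^2$ cancels this factor exactly, so nothing is lost
from step to step. What remains is a power of a hyperbolic cosine involving one
row of $Q$. We write it as an average of the MGFs in~\eqref{eq:row} over a
random vector $y$. If $x_1$ is the \emph{largest} coordinate, then $y$ always
lies in the cube.

Several ingredients are borrowed. The matrix is that of~\cite{AGMS}. The
form~\eqref{eq:form}, the independence within each row of its coefficients, and
the idea of ordering the coordinates by size appear in~\cite{Jag}. Using the
$x_j^2$ as convex weights to pass to a single row is from~\cite{Sko}, where it
is done after decoupling. Removing one sign at a time is familiar from the proof
of Bonami's lemma~\cite[Chapter~9]{OD}, and both lemmas of
Section~\ref{sec:prelim} are standard. To our knowledge, the new part is the
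induction step of Sections~\ref{sec:remove} and~\ref{sec:row}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. A Rademacher variable $\sigma$ is uniform on $\{-1,1\}$,
so $\Ex\exp(u\sigma)=\cosh u\le\exp(u^2/2)$. All expectations of exponentials
may be taken in any order, by Tonelli's theorem.

\subsection{Rademacher Sums}

\begin{lemma}[Square of a Rademacher sum]\label{lem:square}
If $T$ is a sum of $n$ independent Rademacher variables and $0\le\lambda<1$,
then $\Ex\exp(\lambda T^2/(2n))\le(1-\lambda)^{-1/2}$.
\end{lemma}
\begin{proof}
Linearize the square with an independent standard Gaussian $g$, as
in~\cite{HKZ}:
\[
\Ex\exp\Big(\frac{\lambda T^2}{2n}\Big)
=\Ex\exp\big(\sqrt{\lambda/n}\,gT\big)
=\Ex\cosh^n\big(\sqrt{\lambda/n}\,g\big)
\le\Ex\exp(\lambda g^2/2)=(1-\lambda)^{-1/2}.\qedhere
\]
\end{proof}

\subsection{Sub-Exponential Entries}

\begin{lemma}[Checking the row condition]\label{lem:row}
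Condition~\eqref{eq:row} holds for row $j$ if the entries $Q_{j,k}$, $k\ne j$,
are independent and satisfy $\Ex\exp(|Q_{j,k}|/v)\le2$.
\end{lemma}
\begin{proof}
For $|a|\le1$ the power series of $\cosh$ gives
$\cosh(au)-1\le a^2(\cosh u-1)$, and $\cosh u-1\le(e^{|u|}-1)/2$. With $a=vy_k$
and $u=Q_{j,k}/v$ we get
\[
\Ex\exp(Q_{j,k}\sigma_ky_k)=\Ex\cosh(Q_{j,k}y_k)\le1+v^2y_k^2/2
\le\exp(v^2y_k^2/2).
\]
Now multiply over $k\ne j$.
\end{proof}

\section{Proof of Sparse Sign-Consistent JL Lemma}

Here we deduce Corollary~\ref{cor:jl} from Theorem~\ref{thm:main}.

\subsection{Reduction to Quadratic Form Concentration}

Choose uniform $s$-element subsets $S_1,\dots,S_m$ of $\{1,\dots,d\}$ and
Rademacher variables $\sigma_1,\dots,\sigma_m$, all independently. Let the
$j$-th column of $A$ be $\sigma_j\mathbf{1}_{S_j}/\sqrt s$. This matrix is
sign-consistent and $(s/d)$-sparse. Its columns have norm one, so for a unit
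vector $x$
\[
\|Ax\|_2^2-1=E(x),\qquad\text{where }Q_{j,k}\triangleq|S_j\cap S_k|/s .
\]
Since $|a-1|\le|a^2-1|$ for $a\ge0$, it suffices to show that
$\Pr[|E(x)|>\epsilon]\le\delta$.

\subsection{Concluding Sparse Sign-Consistent JL Lemma}

Put $b=2B/3$ and define $v$ by $1/v=s\log(1+b)$. Fix $j$. Given $S_j$, the
entries $Q_{j,k}$, $k\ne j$, are independent, and by symmetry their laws do not
depend on $S_j$. Hence they are independent. Moreover
\begin{align*}
\Ex[\exp(Q_{j,k}/v)\mid S_j]
=\Ex\big[(1+b)^{|S_j\cap S_k|}\mid S_j\big]
&\overset{(a)}{=}\sum_{I\subseteq S_j}b^{|I|}\Pr[I\subseteq S_k]\\
&\overset{(b)}{\le}(1+bs/d)^s
\overset{(c)}{\le}e^{2/3}<2 .
\end{align*}
Here (a) is the binomial formula, (b) uses
$\Pr[I\subseteq S_k]=\prod_{i=0}^{|I|-1}\frac{s-i}{d-i}\le(s/d)^{|I|}$, and (c)
uses $bs^2/d\le2/3$. By Lemma~\ref{lem:row}, Theorem~\ref{thm:main} applies.
The assumption on $s$ says that $\epsilon/v\ge8\log(2/\delta)>2$, so the minimum
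in~\eqref{eq:tail} is its second term, and
\[
\Pr[|E(x)|>\epsilon]\le2\exp(-\epsilon/(8v))\le\delta .
\]

For the special cases, take $B=1$ first. As $\log(5/3)>1/2$, any
$s\ge16\epsilon^{-1}\log(2/\delta)$ and $d\ge s^2$ are allowed, which gives (i).
For (ii) let $K=16\sqrt2\,\epsilon^{-1}\log(2/\delta)>15$ and take
$s=\lfloor K\rfloor\ge K/\sqrt2$ and $d=\lceil K^2\rceil\ge s^2$; then
$s/d\le1/K=p$. For (iii) take the smallest allowed $s,d$ and use
$\log(1+2B/3)\ge\frac23\log B$, which follows from concavity. \qed

\section{Proof of Main Theorem}

Fix $|t|\le1/(4v)$ and put $M\triangleq(1-4t^2v^2)^{-1/2}\ge1$. We show that
$\Ex\exp(tE(x))\le M$ for all unit vectors $x$, by induction on the number of
non-zero coordinates. If there is only one, then $E(x)=0$ and the bound holds.

\subsection{Removing the Largest Coordinate}\label{sec:remove}

Otherwise, relabel the indices so that $|x_1|=\|x\|_\infty$, and put
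\[
\theta\triangleq x_1^2\in(0,1),\qquad
z\triangleq\frac{(0,x_2,\dots,x_m)}{\sqrt{1-\theta}},\qquad
Y\triangleq\sum_{k>1}Q_{1,k}\sigma_kx_k .
\]
Since $Q$ is symmetric, $E(x)=(1-\theta)E(z)+2\sigma_1x_1Y$. Therefore
\begin{equation}\label{eq:holder}
\begin{split}
\Ex\exp(tE(x))
&\overset{(a)}{=}\Ex\big[\exp\big((1-\theta)tE(z)\big)\cosh(2tx_1Y)\big]\\
&\overset{(b)}{\le}\big(\Ex\exp(tE(z))\big)^{1-\theta}
\big(\Ex\cosh^{1/\theta}(2tx_1Y)\big)^{\theta}.
\end{split}
\end{equation}
In (a) we average over $\sigma_1$, which is independent of the pair $(E(z),Y)$,
and (b) is H\"older's inequality. The unit vector $z$ has smaller support than
$x$, so $\Ex\exp(tE(z))\le M$. It remains to bound the last expectation by $M$.

\subsection{Bounding the Contribution of One Row}\label{sec:row}

Let $n=\lceil1/\theta\rceil$, so that $n\theta\le1+\theta$. Let $T$ be a sum of
$n$ new Rademacher variables, independent of each other and of $(Q,\sigma)$.
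Define the random vector $y\triangleq2tx_1T\cdot(0,x_2,\dots,x_m)$. Since
$|T|\le n$ and $|x_1x_k|\le\theta$, we always have
\begin{equation}\label{eq:y}
\|y\|_\infty\le2|t|\,n\theta\le4|t|\le1/v,\qquad
\|y\|_2^2=4t^2T^2\,\theta(1-\theta)\le4t^2T^2/n .
\end{equation}
Hence
\begin{align*}
\Ex\cosh^{1/\theta}(2tx_1Y)
\overset{(a)}{\le}\Ex\cosh^{n}(2tx_1Y)
&\overset{(b)}{=}\Ex\exp\Big(\sum_{k>1}Q_{1,k}\sigma_ky_k\Big)\\
&\overset{(c)}{\le}\Ex\exp(2t^2v^2T^2/n)
\overset{(d)}{\le}M .
\end{align*}
Here (a) holds as $\cosh\ge1$, and (b) is the identity $\cosh^nu=\Ex\exp(uT)$.
Step (c) is assumption~\eqref{eq:row}, applied conditionally on $T$, together
with~\eqref{eq:y}. Step (d) is Lemma~\ref{lem:square} with $\lambda=4t^2v^2$.
So~\eqref{eq:holder} is at most $M^{1-\theta}M^\theta=M$, which
proves~\eqref{eq:mgf}.

\subsection{Bounding Tail of Quadratic Form}

Take $t=\min(\epsilon/(8v^2),1/(4v))$. As $(1-u)^{-1/2}\le e^u$ for
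$0\le u\le1/4$, Markov's inequality and~\eqref{eq:mgf} give, for either sign,
\[
\Pr[\pm E(x)>\epsilon]\le\exp(4t^2v^2-t\epsilon)\le\exp(-t\epsilon/2).
\]
This is~\eqref{eq:tail}, and Theorem~\ref{thm:main} is proved. \qed

\section{Role of the Assumptions}

Nothing in this section is needed for the proofs above.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
In both examples $x=(1,\dots,1)/\sqrt m$, and unspecified entries of $Q$ are
zero.

(i) Choose a uniformly random pair $\{J,K\}$ of distinct indices and set
$Q_{J,K}=Q_{K,J}=m/2$. Then $E(x)=\sigma_J\sigma_K$ is a uniform sign. For every
$j$ we have
$\Ex(\sum_kQ_{j,k}^2y_k^2)^{1/2}=\frac1{m-1}\sum_{k\ne j}|y_k|$, whose supremum
over the unit ball is $(m-1)^{-1/2}$.

(ii) Let $m=2$, and let $Q_{1,2}=Q_{2,1}$ equal $1$ with probability $q^2$ and
$0$ otherwise. Then $E(x)=Q_{1,2}\sigma_1\sigma_2$ equals $1$ with probability
$q^2/2$, and is non-positive otherwise.
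\end{proof}

In (i) the bound~\eqref{eq:claimed} at $\epsilon=1/2$ tends to zero as
$m\to\infty$. In (ii), with $q$ in place of $v_0$, it is $\exp(-1/(32q))=o(q^2)$
as $q\to0$. The faulty step is inequality (a) in the proof
of~\cite[Proposition~21]{Sko}. It applies convexity of the sub-gaussian norm to
a mixture of distributions, whereas convexity concerns averages of random
variables.

\begin{remark}[The cube matters]
Assuming fully sub-gaussian rows would repair~\eqref{eq:claimed}, but would not
give Corollary~\ref{cor:jl}. For the JL matrix with $d=s^2$ we have
$\Pr[Q_{1,2}\sigma_2=1]=\frac12\binom ds^{-1}\ge\frac12s^{-2s}$.
If~\eqref{eq:row} held for all $y$, Chernoff's bound would make this probability
at most $\exp(-1/(2v^2))$. That forces $1/v=O(\sqrt{s\log s})$, while the
application needs $1/v$ of order $s$.
\end{remark}

\begin{remark}[Non-symmetric matrices]\label{rem:nonsym}
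Replacing $Q$ by $(Q+Q^\top)/2$ does not change $E(x)$, so in general one
checks~\eqref{eq:row} for the symmetric part. If the rows of a non-symmetric $Q$
satisfy~\eqref{eq:row} for all $y\in\mathbb{R}^m$, this is unnecessary. We used
the maximality of $|x_1|$ only to bound $\|y\|_\infty$, so now any non-zero
coordinate may be removed. Always removing the first one proves~\eqref{eq:mgf}
for the form $2\sum_{j<k}Q_{j,k}\sigma_j\sigma_kx_jx_k$. Always removing the
last one proves it for $2\sum_{j>k}Q_{j,k}\sigma_j\sigma_kx_jx_k$. Since $E(x)$
is the average of these two forms, convexity of $\exp$ gives~\eqref{eq:mgf}, and
hence~\eqref{eq:tail}, for $E(x)$.
\end{remark}

\section{Conclusion}

The Hanson-Wright inequality of~\cite{Sko} needs an assumption on exponential
moments. With such an assumption on each row, it follows from one induction and
H\"older's inequality. This gives the MGF proof of the sparse sign-consistent JL
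Lemma that was sought there, with smaller constants and with the
dimension-sparsity tradeoff.

\end{document}
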